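# Minimum Asymptotic Risk of Minimax Covariance Estimators for Block-wise Dispersion of Population Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $\Sigma$ from a Wishart matrix $W_p(n,\Sigma)$, $n\ge p\ge3$, under Stein's loss. Sheena and Takemura (2008) studied the limit in which $\Sigma$ has two eigenvalues, of multiplicities $m$ and $p-m$, whose ratio tends to zero. They found the best estimator in a linear family. We find the least asymptotic risk among all estimators, and we ask how much of the resulting gain must be given up by an estimator that is exactly minimax over all $\Sigma$.

For $p\to\infty$, $p/n\to\rho<1$ and $m\le p-2$, the fraction given up is exponentially small, and matching bounds give its exact exponent. If $d\asymp p^2$ is the codimension of the two-eigenvalue model, the exponent is $\frac12(1-\log2)d$ when $p^2/n\to0$ and $\frac12(n-p)\log(p^2/n)$ when $p^2/n\to\infty$. A variational formula covers the transition. For $m=p-1$ the exponent is multiplied by an integer-valued step function of $\rho$, provided that $\rho$ is not a jump point. For $m\le p-2$ we also give a lower bound valid for every $n\ge p$.

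## 1 Introduction

A covariance matrix is often expected, but not known, to have a simple spectrum. For example, a factor model with $m$ equally strong factors and weak isotropic noise gives
$$\Sigma=\Gamma\,\mathrm{diag}(\alpha I_m,\beta I_{p-m})\,\Gamma',\qquad \Gamma\in\mathcal O(p),\tag{1}$$
with $\beta/\alpha$ small. One would like an estimator that exploits this structure when it is present and has the best worst-case risk when it is not. How far are these two aims compatible?

Let $S\sim W_p(n,\Sigma)$ with $n\ge p\ge3$, and let $1\le m<p$. Write $S=G\,\mathrm{diag}(l_1,\dots,l_p)G'$ with $l_1>\dots>l_p$. We use Stein's loss
$$L(A,\Sigma)=\operatorname{tr}A\Sigma^{-1}-\log|A\Sigma^{-1}|-\dim\Sigma$$
and denote the risk by $R(\hat\Sigma,\Sigma)$. The minimax risk over all $\Sigma>0$ is
$$R_M=\sum_{i=1}^p\log b_i-K,\qquad b_i=n+p+1-2i,\qquad K=\sum_{i=1}^pE\log\chi^2_{n-i+1}.$$
See James and Stein (1961) and Tsukuma and Kubokawa (2015). We define the asymptotic risk of an arbitrary estimator by
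$$\tilde R(\hat\Sigma)=\lim_{\epsilon\to0}\ \sup\{R(\hat\Sigma,\Sigma):\Sigma\text{ is of the form (1)},\ \beta/\alpha\le\epsilon\}.$$
The quantities studied in this paper are
$$R_0=\inf_{\hat\Sigma}\tilde R(\hat\Sigma),\qquad R_*=\inf_{\hat\Sigma\text{ minimax}}\tilde R(\hat\Sigma),\qquad g=R_M-R_0 .$$
Thus $g$ is the largest possible gain, and $(R_*-R_0)/g$ is the fraction of it that minimaxity costs.

Sheena and Takemura (2008) minimized $\tilde R$ over the estimators $G\,\mathrm{diag}(c_il_i)G'$ with constant $c_i$. We denote their minimizer by $\hat\Sigma^{MA}$. By Takemura and Sheena (2005), minimaxity in this family forces $c_i=1/b_i$, which gives the estimator $\hat\Sigma^{SDS}$ of Stein (1977) and Dey and Srinivasan (1985). Within the family, therefore, no compromise between the two aims is possible.

Nonlinear shrinkage was optimized to first order in high dimension by Ledoit and Wolf (2018) and Donoho, Gavish and Johnstone (2018). Yekutieli et al. (2026) describe the best equivariant rule when the spectrum is known. These works impose no minimax constraint. Optimization under a bound on the maximum risk goes back to Hodges and Lehmann (1952); for normal means see Berger (1982) and Bickel (1983). We know of no earlier evaluation of $R_0$ or $R_*$.

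The normal mean problem suggests an answer. In dimension $d$, the positive-part James–Stein estimator with constant $2(d-2)$ is minimax. Its risk at the origin has the exponential order of $P(\chi_d^2>2d)$, whose exponent is $\frac12(1-\log2)d$. We show that this is the exact exponent for the Wishart problem when $p\to\infty$ and $p^2/n\to0$, but not when $p^2/n$ is large. The obstruction then changes from a small perturbation in all directions to one, or a few, very small population eigenvalues.

In Section 2 we describe the limiting problem and state the main results. Section 3 contains the lower bounds, and Section 4 the construction of minimax estimators. Four lemmas are proved in the Appendix.

We close this section with notation. Put $h(y)=y-1-\log y$. For the blocks $s=1,2$, consisting of the indices $i\le m$ and $i>m$, put
$$(k_1,n_1,q_1)=(m,\,n,\,p-m),\qquad (k_2,n_2,q_2)=(p-m,\,n-m,\,0),\qquad N_s=n_s+q_s .$$
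In a formula involving $i$, the letter $s$ denotes the block of $i$. Let $t_s$ be the mean of the $l_i$ in block $s$, and put
$$x_i=\frac{l_i}{t_s},\qquad y_i=n_sx_i+q_s,\qquad d=\sum_s\frac{k_s(k_s+1)}2-2,\qquad\gamma=\frac dn .$$
Note that $d\asymp p^2$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $c,C$ are positive constants that may change from line to line.

## 2 Asymptotic Risk

### 2.1 The Limiting Problem

A *rule* is a measurable function $\delta(x)=(\delta_1,\dots,\delta_p)$ with positive components. It defines the estimator $\hat\Sigma^\delta=G\,\mathrm{diag}(l_i\delta_i)G'$. Two rules are used throughout:
$$\delta^0_i=1/y_i,\qquad \delta^1_i=1/b_i .$$

In the limiting problem we observe independent $W_s\sim W_{k_s}(n_s,\Xi_s)$, $s=1,2$. The $l_i$ of block $s$ are now the ordered eigenvalues of $W_s$, and we put $U_s=W_s/t_s$. A rule defines the matrix $A_s$ that has the eigenvectors of $W_s$ and the eigenvalues $l_i\delta_i$. For $\delta^0$ this matrix is
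$$A_s^0=(n_st_s^{-1}I+q_sW_s^{-1})^{-1}.$$
The risk at $\Xi=\mathrm{diag}(\Xi_1,\Xi_2)$ is defined by
$$r(\delta,\Xi)=\sum_sE_\Xi\big[L(A_s,\Xi_s)+q_s\operatorname{tr}A_sW_s^{-1}\big].$$
In this problem, $P$ and $E$ without subscript refer to $\Xi=I$. Three lemmas, proved in the Appendix, connect it with the original problem.

**Lemma 1.** *Suppose that $\delta=\delta^0$, or that $\delta$ is continuous and bounded away from $0$ and $\infty$. Then $R(\hat\Sigma^\delta,\mathrm{diag}(\alpha\Xi_1,\beta\Xi_2))\to r(\delta,\Xi)$ as $\beta/\alpha\to0$.*

**Lemma 2.** *For every estimator with $\tilde R(\hat\Sigma)<\infty$ there is a rule $\delta$ with $r(\delta,I)\le\tilde R(\hat\Sigma)$ and $\sup_\Xi r(\delta,\Xi)\le\sup_\Sigma R(\hat\Sigma,\Sigma)$.*

**Lemma 3.** *Let $n\ge p+4$. Let $\delta$ be a continuous rule that equals $\delta^1$ whenever $\min_ix_i$ is sufficiently small. If $r(\delta,\Xi)<R_M$ for all $\Xi$, then there is an orthogonally equivariant minimax estimator with asymptotic risk $r(\delta,I)$.*

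### 2.2 Main Results

**Theorem 1.** *We have $R_0=\sum_iE\log y_i-K$, and this value is attained by $\hat\Sigma^{\delta^0}$.*

**Proof.** Under $P$, the $t_s$ are independent of $x$ and $Et_s=n_s$. Also $\sum_sE\log|W_s|=K$. Hence
$$r(\delta,I)=\sum_iE\log y_i-K+E\mathcal R,\qquad \mathcal R=\sum_ih(y_i\delta_i)=\sum_sL(A_s,A_s^0).\tag{2}$$
Here $\mathcal R\ge0$, with equality for $\delta^0$. Lemmas 1 and 2 complete the proof. ∎

For comparison, $\hat\Sigma^{MA}$ has $c_i=1/Ey_i$ and asymptotic risk $\sum_i\log Ey_i-K$.

For $v\ge0$ let $\theta\in(0,1]$ solve $h(1/\theta)=v$, and put $\varphi(v)=h(\theta)$. Then $\varphi'(v)=\theta$. So $\varphi$ is increasing, concave and 1-Lipschitz, with $\varphi(v)\sim v$ at $0$ and $\varphi(v)\sim\log v$ at $\infty$. Define
$$\mathcal I=\min_{0\le u\le1}\Big\{\frac d2\,h(1+u)+\frac{n-p}2\,\varphi\big((1-u)\gamma\big)\Big\},$$
$$\Phi(\rho)=\frac{(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)}{2(1-\rho)} .$$

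**Theorem 2.** *Let $p\to\infty$ and $p/n\to\rho\in[0,1)$, with $m$ allowed to vary. Assume one of the following.*

1. *$m\le p-2$. In this case put $J=1$.*
2. *$m=p-1$ and $\Phi(\rho)$ is not a positive integer. In this case put $J=1+\lfloor\Phi(\rho)\rfloor$.*

*Then*
$$\frac{R_*-R_0}{R_M-R_0}=\exp\{-(1+o(1))\,J\,\mathcal I\}.$$

The properties of $\varphi$ give $\mathcal I\asymp d$ for bounded $\gamma$, and
$$\mathcal I\sim\frac{1-\log2}{2}\,d\quad(\gamma\to0),\qquad\qquad \mathcal I\sim\frac{n-p}2\log\gamma\quad(\gamma\to\infty).$$

The two terms in $\mathcal I$ correspond to two ways of raising the risk of $\delta^0$ to $R_M$. A share $u$ comes from perturbing $\Xi$ in all $d$ directions, and the rest from one small eigenvalue of $\Xi$. When $m=p-1$, a small eigenvalue can add only about $n-p$ to the risk, so $J$ of them are needed.

**Corollary 1.** *Under the assumptions of Theorem 2, $(\tilde R(\hat\Sigma^{MA})-R_0)/g\ge c/d^2$. Hence for large $p$ there is a minimax estimator whose asymptotic risk is smaller than that of $\hat\Sigma^{MA}$.*

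These results are proved in Sections 3 and 4. By passing to subsequences, we may assume there that $\gamma$ converges in $[0,\infty]$. We also use two consequences of $\log a-2/a\le E\log\chi^2_a\le\log a$:
$$g\le R_M\le 3p^2/n\ \text{ for all }n\ge p,\qquad \frac{R_M}{n-p}\to\Phi(\rho)\ \text{ as }p\to\infty,\ \frac pn\to\rho<1.\tag{3}$$

## 3 Lower Bounds for Minimax Estimators

In this section $\delta$ is any rule with $\sup_\Xi r(\delta,\Xi)\le R_M$. By Lemma 2 and (2), a uniform lower bound for $E\mathcal R$ is a lower bound for $R_*-R_0$.

### 3.1 A Finite-sample Bound

Let $j=0$, or let $j$ be an integer with $k_s\le j\le n_s-k_s$ for both $s$. Given $\Theta_s>0$, let $Q$ be the law of independent $W_s\sim W_{k_s}(n_s-j,\Theta_s)$. Put
$$\Psi_s=\Theta_s^{-1}+(q_s+j)W_s^{-1},\qquad W_s^\circ=\Theta_s^{-1/2}W_s\Theta_s^{-1/2}.$$

**Lemma 4.** *We have*
$$\sum_sE_QL(A_s,\Psi_s^{-1})\le\sum_i\log b_i-\sum_sE_Q\log|W_s^\circ+(q_s+j)I|.\tag{4}$$
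*For $j=0$ the right-hand side is at most $R_M$.*

**Proof.** Draw $(W_1,W_2)$ from $Q$. Given $W_s$, draw $\Omega_s\sim W_{k_s}(j,W_s^{-1})$, with $\Omega_s=0$ if $j=0$. Put $\Xi_s^{-1}=\Theta_s^{-1}+\Omega_s$. Multiplying the two densities shows that $W_s\mid\Xi_s\sim W_{k_s}(n_s,\Xi_s)$.

Now $E(\Omega_s\mid W_s)=jW_s^{-1}$, and $\sum_s\log|W_s\Xi_s^{-1}|$ has mean $K$. So the average of $r(\delta,\Xi)$ under this prior equals
$$\sum_sE_Q\big[L(A_s,\Psi_s^{-1})+\log|W_s\Psi_s|\big]-K .$$
It is at most $R_M$, which gives (4). The last assertion follows from $|W_s^\circ+q_sI|\ge|W_s^\circ|$. ∎

The next lemma uses the standard second moment method for a randomly oriented spike.

**Lemma 5.** *Let $j=0$, $0<\theta<1$ and $k_s\ge2J$. Let $\Theta_s$ have $J$ eigenvalues equal to $\theta$ and the others equal to $1$, and let $\Theta=I$ in the other block. Then every event $\mathcal E$ determined by $x$ satisfies*
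$$P(\mathcal E)\ge c_J\,Q(\mathcal E)^2\,k_s^{-J^2/2}\,\theta^{J(n_s-k_s+2J)/2}.$$

**Proof.** Write $\Theta_s=I-(1-\theta)\Pi$, and let $\bar Q$ be the mixture of $Q$ over a uniformly distributed projection $\Pi$ of rank $J$. Then $\bar Q(\mathcal E)=Q(\mathcal E)$. For independent copies $\Pi_1,\Pi_2$, a Gaussian integral gives
$$E(d\bar Q/dP)^2=E|I-(1-\theta)^2\Pi_1\Pi_2|^{-n_s/2}=E|I_J-(1-\theta)^2Y|^{-n_s/2}.$$
Here $Y$ has the matrix beta distribution with parameters $J/2$ and $(k_s-J)/2$. Its density is at most
$$C_Jk_s^{J^2/2}|Y|^{-1/2}|I-Y|^{(k_s-2J-1)/2}.$$
The matrix $I-(1-\theta)^2Y$ dominates both $I-Y$ and $\theta I$. Use the first bound for the power $(k_s-2J)/2$ and the second for the remaining power. Since $|Y|^{-1/2}|I-Y|^{-1/2}$ is integrable, the second moment is at most $C_Jk_s^{J^2/2}\theta^{-J(n_s-k_s+2J)/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge p$ and $1\le m\le p-2$,*
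$$R_*-R_0\ge p^{-1/2}\{C(1+\gamma)\}^{-(n-p+2)/2}.$$

**Proof.** Use Lemma 5 with $s=2$, $J=1$ and $1/\theta=M(1+\gamma)$. Since $k_2\ge2$, we have $Q(t_2\ge cn_2)\ge3/4$.

If $t_2\ge cn_2$ and $\mathcal R\le1$, then $A_2\ge cA_2^0\ge cI$. So $A_2\Psi_2=A_2\Theta_2^{-1}$ has an eigenvalue at least $c/\theta$. For a large absolute constant $M$, (3) then gives $L(A_2,\Psi_2^{-1})>4R_M$. By Lemma 4 this has $Q$-probability at most $1/4$.

Hence $Q(\mathcal R>1)\ge1/2$, and Lemma 5 gives the stated bound for $E\mathcal R\ge P(\mathcal R>1)$. ∎

In particular, when $m\le p-2$ and $n-p$ is bounded, the cost of minimaxity is at least a fixed negative power of $p$.

### 3.2 The Case $\gamma\to\infty$

For $m\le p-2$, the lower bound in Theorem 2 follows from Theorem 3 and (3).

Let $m=p-1$, so that $q_1=1$. Take $j=0$, $\Theta_1=\mathrm{diag}(\theta I_J,I)$, $\Theta_2=1$ and $1/\theta=M\gamma$. Then
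$$\Theta_1^{-1/2}A_1^0\Theta_1^{-1/2}=\{(n/t_1)\Theta_1+(W_1^\circ)^{-1}\}^{-1}.$$
Under $Q$, we have $t_1/n\to1$ in probability. The leading $J\times J$ block of $(W_1^\circ)^{-1}$ is the inverse of a $W_J(n-m+J,I)$ matrix, so it equals $(I_J+o_P(1))/(n-p)$.

A principal block of an inverse dominates the inverse of that block. Moreover $\Psi_1\ge\Theta_1^{-1}$, and $\mathcal R\le\eta$ implies $A_1\ge(1-\sqrt{2\eta})A_1^0$. By interlacing, on $\{\mathcal R\le\eta\}$ the matrix $A_1\Psi_1$ has $J$ eigenvalues at least
$$\lambda=\frac{1-\sqrt{2\eta}-o_P(1)}{\theta+1/(n-p)} .$$

Since $J>\Phi(\rho)$, (3) lets us fix $M$ large and $\eta,\epsilon$ small so that $Jh(\lambda)\ge(1+\epsilon)R_M$ with $Q$-probability tending to one. Lemma 4 then gives $Q(\mathcal R>\eta)\ge c$. By Lemma 5,
$$E\mathcal R\ge\exp\{-(1+o(1))\tfrac12J(n-p)\log\gamma\}.$$
As $g\le C\gamma$, this is the required bound.

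### 3.3 The Case of Bounded $\gamma$

Here $p^2=O(n)$ and $J=1$. Fix $\epsilon>0$, and choose $u$ and $\theta$ as follows.

- If $\gamma\to0$, put $u=1+2\epsilon$ and $\theta=1$.
- If $\gamma\to\gamma_0>0$, let $u_0$ minimize $\gamma_0h(1+u)+\varphi((1-u)\gamma_0)$ on $[0,1]$. Put $u=u_0+2\epsilon$, and let $\theta\le1$ solve $h(1/\theta)=(1-u_0)\gamma_0$.

In both cases, eventually
$$u\gamma+h(1/\theta)\ge(1+\epsilon)\gamma,\qquad \tfrac d2h(1+u)+\tfrac n2h(\theta)\le\mathcal I+2\epsilon d.\tag{5}$$

Take $j=\lfloor nu/(1+u)\rfloor$ and $\nu_s=n_s-j\sim n/(1+u)$. Let $\Theta_s=\mathrm{diag}(\theta,1,\dots,1)$ in the larger block and $\Theta_s=I$ in the other. Write $W_s^\circ=\nu_s(I+Z_s)$. Standard Wishart moment bounds give
$$E_Q\|Z_s\|_{\rm op}^2=O(p/n),\qquad \gamma^{-1}\sum_s\|Z_s\|^2\to2(1+u)\ \text{ in }L^2(Q).$$
The $b_i$ of block $s$ have mean $N_s$. Hence the right-hand side of (4) is at most
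$$\sum_sE_QL\big(I+(\nu_s/N_s)Z_s,\,I\big)=\frac{\gamma}{1+u}+o(\gamma).\tag{6}$$
The quadratic expansion used here is valid because $I+(\nu_s/N_s)Z_s\ge(j/N_s)I$.

We next evaluate the loss of $\delta^0$. Since $q_s/N_s\to0$ and $\sqrt{k_s}\,|t_s/\nu_s-1|=o_P(\sqrt\gamma)$, we have in Frobenius norm
$$\frac{\nu_s}{N_s}\Theta_s^{1/2}(A_s^0)^{-1}\Theta_s^{1/2}=\Theta_s+o_P(\sqrt\gamma),\qquad
\frac{\nu_s}{N_s}\Theta_s^{1/2}\Psi_s\Theta_s^{1/2}=I-\frac u{1+u}Z_s+o_P(\sqrt\gamma).$$
In the larger block, $L(Y,\Theta_s)=L(Y,I)+h(1/\theta)+(1/\theta-1)(Y_{11}-1)$ for every $Y>0$. Therefore, by (5),
$$\sum_sL(A_s^0,\Psi_s^{-1})=\frac{u^2\gamma}{1+u}+h(1/\theta)+o_P(\gamma)\ge\frac\gamma{1+u}+\epsilon\gamma+o_P(\gamma).\tag{7}$$

In each block we have the identity
$$L(A,\Psi^{-1})=L(A,A^0)+L(A^0,\Psi^{-1})+\operatorname{tr}(A-A^0)\{\Psi-(A^0)^{-1}\}.$$
On bounded ranges of the loss, $L(Y,I)\asymp\|Y-I\|^2$. So on $\{\mathcal R\le\eta\gamma\}$ the trace term is at most $C\sqrt\eta\,\gamma$ in absolute value, outside an event of vanishing probability. For small $\eta$, (4), (6) and (7) now imply
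$$Q(\mathcal R>\eta\gamma)\ge c.\tag{8}$$

It remains to change the measure. Let $Q'$ be the law of the matrices $(n_s/\nu_s)W_s$ under $Q$. Since $\mathcal R$ depends only on $x$, (8) also holds for $Q'$.

The density of $W_k(a,\Sigma/a)$ has the form $c_k(a)|W|^{-(k+1)/2}e^{-aL(W,\Sigma)/2}$. Differentiating its integral in $a$ gives
$$(\log c_k)'(a)=\frac12\sum_{i=1}^k\big(\log a-E\log\chi^2_{a-i+1}\big)\sim\frac{k(k+1)}{4a}\qquad(k/a\to0).$$
Let $P_\Theta$ be the law of independent $W_{k_s}(n_s,\Theta_s)$ matrices. Under $Q'$ we obtain
$$\log\frac{dQ'}{dP_\Theta}=-\frac d2\log(1+u)+\frac j2\sum_sL(I+Z_s,I)+o(d)=\frac d2h(1+u)+o_P(d).$$
With $s$ the larger block, we also have
$$\log\frac{dP_\Theta}{dP}=-\frac{n_s}2\log\theta-\frac12\Big(\frac1\theta-1\Big)(W_s)_{11}=\frac n2h(\theta)+o_P(d).$$
Together with (5) and (8), these give $E\mathcal R\ge c\gamma\exp\{-\mathcal I-3\epsilon d\}$. Since $g\le C\gamma$, $\mathcal I\asymp d$ and $\epsilon$ is arbitrary, the lower bound in Theorem 2 is proved.

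## 4 Construction of Minimax Estimators

The assumptions of Theorem 2 hold throughout this section.

### 4.1 Unbiased Estimator of the Risk

Stein's identity (Stein 1977; Sheena 1995) states the following. If $W\sim W_k(\nu,\Xi)$ and $A$ has the eigenvectors of $W$ and the eigenvalues $l_i\delta_i$, then
$$E\operatorname{tr}A\Xi^{-1}=E\Big[\sum_i(\nu+k+1-2i)\delta_i+\mathcal D\delta\Big],\qquad
\mathcal D\delta=2\sum_il_i\frac{\partial\delta_i}{\partial l_i}+2\sum_{i<j}l_j\frac{\delta_i-\delta_j}{l_i-l_j}.\tag{9}$$
It applies to bounded $\delta$ that are Lipschitz in $\log l$, and to $\delta^0$ when $\nu\ge k+2$.

Apply (9) in each block. In the limiting problem, sums over $i<j$ are taken within blocks. We obtain
$$r(\delta,\Xi)-R_M=E_\Xi T(\delta),\qquad T(\delta)=\sum_ih(b_i\delta_i)+\mathcal D\delta .$$
We use rules $\delta=w\delta^0+(1-w)\delta^1$ with a scalar weight $0\le w(x)\le1$. Writing $\partial=\sum_i(\delta_i^0-\delta^1_i)\,l_i\,\partial/\partial l_i$, we have
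$$T(\delta)=\sum_ih\big(1+w(b_i\delta_i^0-1)\big)+w\mathcal D\delta^0+(1-w)\mathcal D\delta^1+2\partial w.\tag{10}$$

Put $z_i=y_i/N_s$ and $e_i=n_sx_i/y_i$. The $z_i$ have mean one in each block, and $z_i$ lies between $x_i$ and $1$. Define
$$V=\sum_ih(x_i),\qquad\Lambda=\sum_ih(1/z_i),\qquad H_s=\sum_{i\in s}(z_i+1/z_i-2),\qquad H=H_1+H_2,$$
$$B=\sum_ih(b_i/N_s),\qquad\sigma_s=\sum_{i\in s}\delta_i^0=\frac{k_s+H_s}{N_s},\qquad T_0=\Lambda+B-\sum_s\sigma_s(k_s-q_s\sigma_s).$$
Note that $B=O(p\gamma/n)$.

Let $\mathcal F$ be the event that all $l_i/n$ lie in $[c,C]$. The singular values of a $\nu\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Thus $P(\mathcal F)\to1$ for suitable $c,C$.

**Lemma 6.** *For large $p$ the following hold.*

(a) *$\mathcal D\delta^0\le-2\sum_{i<j}e_j\delta^0_i$, $\ |T(\delta^0)-T_0|\le\sigma_1+\sigma_2$, and $T(\delta^0)\ge-C\gamma$.*

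(b) *$\mathcal D\delta^1<0$. For fixed $M$, $\mathcal D\delta^1\le-cp\gamma/n$ on $\{V\le Mp\}$.*

(c) *$|\partial\Lambda|+|\partial H_s|+|\partial V|\le C(H+H^2+\gamma)/n$.*

(d) *$E\exp\{(n-p-1)V/4\}\le2^d$.*

(e) *$g\asymp\gamma$. If $m=p-1$, then $g/(n-p)\to\Phi(\rho)$.*

The proof is in the Appendix.

By convexity, $\mathcal R\le(1-w)\sum_ih(z_iN_s/b_i)$. We have $h(ab)=h(a)+h(b)+(a-1)(b-1)$, and $z_i$ and $N_s/b_i$ are oppositely ordered in each block. Hence $\mathcal R\le(1-w)(V+C\gamma)$. Lemma 6(d) then gives
$$r(\delta,I)-R_0\le C\gamma\,\{P(w<1)+e^{-d}\}.\tag{11}$$

Eventually $J\mathcal I<d$. By Lemma 3 and Lemma 6(e), it therefore suffices to find a Lipschitz weight $w$ with three properties:

- $w$ vanishes when $\min_ix_i$ is small;
- $T(\delta)<0$ almost everywhere;
- $P(w<1)$ has exponent arbitrarily close to $J\mathcal I$, in ratio.

### 4.2 The Case of Bounded $\gamma$

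Fix $\epsilon\in(0,1)$ and a constant $C_1\ge4\sup\gamma$, and put $\lambda_0=(2-\epsilon)\gamma$.

On $\{\Lambda\le C_1\}$, all $z_i$ and $x_i$ lie in a fixed compact subinterval of $(0,\infty)$. On this set we also have $H\asymp\Lambda$, $\|1/z-1\|=O(1)$ and $e_i=1+o(1)$. Lemma 6(a) and $B=o(\gamma)$ give, uniformly there,
$$\mathcal D\delta^0\le-(2-o(1))\gamma,\qquad\sum_ih(b_i\delta^0_i)\le(1+o(1))\Lambda+o(\gamma).$$
For $a$ in the range of $b_i\delta_i^0-1$ on this set, there is a constant $C_2\ge1$ with
$$h(1+wa)\le w\min(1,C_2w)\,h(1+a).$$
Choose a constant $\kappa\ge1$ with $C_2^{1/\kappa}(2-\epsilon)\le2-\epsilon/2$, and set
$$w=\frac{\big(\min\{1,(\lambda_0/\Lambda)^\kappa\}-w_0\big)_+}{1-w_0},\qquad w_0=(\lambda_0/C_1)^\kappa .$$

Then $w=1$ for $\Lambda\le\lambda_0$ and $w=0$ for $\Lambda\ge C_1$. Also $\min(1,C_2w)\Lambda\le(C_2w)^{1/\kappa}\Lambda\le(2-\epsilon/2)\gamma$. By Lemma 6(c), $|\partial w|\le C(w+w_0)/n$, and $w_0\le C\gamma$. So on $\{\Lambda\le C_1\}$, (10) yields
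$$T(\delta)\le-\frac\epsilon3\gamma w-c(1-w)\frac{p\gamma}n+C\,\frac{w+\gamma}n .$$
This is negative for large $p$, because $n\gamma=d\to\infty$. Elsewhere $T(\delta)=\mathcal D\delta^1<0$.

It remains to prove
$$P(\Lambda>\lambda_0)\le\exp\{-\mathcal I+\epsilon d/2+o(d)\}.\tag{12}$$
By Lemma 6(d) we may restrict attention to $V\le M\gamma$, with $M$ a large constant.

The matrix $Y=\mathrm{diag}(U_1,U_2)-I$ ranges over a $d$-dimensional Euclidean space. Its density is
$$c_0\prod_s|U_s|^{(n_s-k_s-1)/2},$$
which equals $c_0e^{-nV/2+o(d)}$ on $\{V\le M\gamma\}$. Let $v_0$ be the volume of the ball $\|Y\|^2\le2\gamma$. A uniform point of this ball has $\|Y\|_{\rm op}=O_P(\sqrt{\gamma/p})$, so $V\le(1+o(1))\gamma$ on at least half of the ball. Hence
$$c_0v_0\le e^{d/2+o(d)}.$$

Fix a small $\eta>0$. Split $Y=Y_1+Y_2$ spectrally, with $Y_2$ containing the eigenvalues for which $|x_i-1|>\eta$. Then $Y_2$ has bounded rank and $\|Y_2\|^2\le C\gamma$. Put
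$$a=\frac{\|Y_1\|^2}{2\gamma}\le C,\qquad v=\sum_{|x_i-1|>\eta}h(1/x_i).$$
We have $h(x)\ge\varphi(h(1/x))$ for all $x>0$. For $x\le1$ this is an equality, and for $x>1$ it follows from $h(1/x)\le h(x)$. Since $\varphi$ is subadditive,
$$\Lambda\le(a+C\eta)\gamma+v,\qquad V\ge(a-C\eta)\gamma+\varphi(v).$$
Thus $\Lambda>\lambda_0$ implies
$$V\ge a\gamma+\varphi((2-a)_+\gamma)-(\epsilon+C\eta)\gamma .$$

The possible matrices $Y_2$ have an $\eta\sqrt\gamma$-net of size $e^{O(p)}=e^{o(d)}$. So the part of the event with $|a-a_0|\le\eta$ is covered by $e^{o(d)}$ balls of volume $a_1^{d/2}v_0$, where $a_1=a_0+C\eta$. Its probability is at most
$$\exp\Big\{-\frac d2h(a_1)-\frac n2\varphi\big((2-a_1)_+\gamma\big)+\Big(\frac\epsilon2+C\eta\Big)d+o(d)\Big\}.$$
The sum of the first two terms is largest at some $a_1\in[1,2]$, where it is at most $-\mathcal I$. Sum over finitely many $a_0$ and let $\eta\to0$. This proves (12), and hence Theorem 2 for bounded $\gamma$.

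### 4.3 The Case $\gamma\to\infty$

By Lemma 6(e) and the definition of $J$, there is $\epsilon>0$ such that eventually
$$g-(J-1)(n-p)\ge5\epsilon\gamma .$$
Let $M$ be a large constant. Take $w$ to be a product of piecewise linear functions of $T_0/\gamma$ and $(H+V)/\gamma$, such that
$$w=1\ \text{ on }\{T_0\le-3\epsilon\gamma,\ H+V\le M\gamma\},\qquad w=0\ \text{ outside }\{T_0\le-2\epsilon\gamma,\ H+V\le2M\gamma\}.$$

For $H=O(\gamma)$ we have $\sigma_s=O(1)$, and $T_0$ is a Lipschitz function of $(\Lambda,H_1,H_2)$ with bounded constant. Hence Lemma 6(c) gives $|\partial w|\le C\gamma/n$. By (10), convexity and Lemma 6(a),(b), on the support of $w$,
$$T(\delta)\le wT(\delta^0)+(1-w)\mathcal D\delta^1+2\partial w\le-\epsilon\gamma w-c(1-w)\frac{p\gamma}n+\frac{C\gamma}n<0 .$$
Elsewhere $T(\delta)=\mathcal D\delta^1<0$.

We now bound $P(w<1)$. Write $W_s=X_s'X_s$ with standard Gaussian matrices $X=(X_1,X_2)$. The variable $T(\delta^0)$ has mean $-g$ and is at least $-C\gamma$. By Markov's inequality and Lemma 6(a),(d), the event
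$$\mathcal A=\mathcal F\cap\{V\le C\gamma\}\cap\{T_0\le-g+\epsilon\gamma\}$$
has probability at least $c$. On $\mathcal A$ we also have $H\le C\gamma$.

Gaussian concentration states that $P(\mathrm{dist}(X,\mathcal A)>t)\le e^{-t^2/4}/P(\mathcal A)$ (Ledoux 2001). So, except with probability $C\gamma^{-Jn}$, there is $X^*\in\mathcal A$ with $\|X-X^*\|^2\le4Jn\log\gamma$. The vector of singular values is 1-Lipschitz in the Frobenius norm, and therefore
$$\sum_i\big(\sqrt{x_i}-\sqrt{x_i^*}\big)^2\le C\log\gamma,\qquad\|X_s\|^2_{\rm op}\le Cn\log\gamma.\tag{13}$$

Fix $\eta\in(0,1)$ and put $\tau^2=\gamma^{-1+\eta}$. Call $x_i$ *small* if $x_i\le\tau^2$.

Suppose that (13) holds and that block $s$ contains $J$ small values. Then $\|X_sO\|\le C\tau\sqrt{n\log\gamma}$ for some orthonormal $J$-frame $O$. The same bound, with another $C$, holds for some element of a $\tau$-net of such frames. The net has at most $(C/\tau)^{Jk_s}$ elements, and for each element the probability is at most $(C\tau\sqrt{\log\gamma})^{Jn_s}$. Since $n_s-k_s\ge n-p$, the total probability is at most
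$$\exp\{-(1-\eta-o(1))\tfrac12J(n-p)\log\gamma\}.\tag{14}$$

Now suppose that (13) holds and that each block has fewer than $J$ small values. We compare $\Lambda$ and $H_s$ with their values at $X^*$, separating three kinds of indices.

- Take a fixed compact subinterval of $(0,\infty)$ that contains all possible $x_i^*$ well inside it. By the Cauchy–Schwarz inequality, the indices with $x_i$ in this interval change the sums by $O(\sqrt{\gamma\log\gamma})$.
- By (13), only $O(\log\gamma)$ values lie outside the interval. Each of them that is not small contributes at most $C(x_i+1/x_i)=O(\gamma^{1-\eta})$.
- Small values occur only if $J\ge2$. Then $m=p-1$, $\gamma\asymp n$ and $1/z_i\le N_1$, so that $H=O(\gamma)$ and $T_0=\Lambda-(m/N_1)H_1+\text{const}+O(1)$. Each small value raises $T_0$ by at most $(1-m/N_1)/z_i+O(1)\le n-p+O(1)$.

Consequently $H\le C\gamma$, with $C$ independent of $M$ and $\eta$, and
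$$T_0\le-g+\epsilon\gamma+(J-1)(n-p)+o(\gamma)\le-3\epsilon\gamma .$$
Finally, $P(V>M\gamma/2)\le e^{-d}$ for large $M$, and $d/(n\log\gamma)\to\infty$. So $P(w<1)$ is bounded by (14). Letting $\eta\to0$ and using (11) completes the proof of Theorem 2. ∎

### 4.4 Comparison with the Linear Family

**Proof of Corollary 1.** Consider the larger block, and put $V_s(x)=\sum_{i\in s}h(x_i)=-\log|U_s|$.

The correlation matrix of $W_s$ is independent of the diagonal of $W_s$. Its determinant is a product of independent beta variables, one of which is $\mathrm{Beta}((n_s-2)/2,1)$. Thus $V_s$ has an independent exponential summand, and its density is at most $n/2$. Hence $|V_s(x)-V_s(Ex)|\ge1/(2n)$ with probability at least $1/2$.

All $Ex_i$ lie in $[c,C]$, and $V_s(Ex)\le EV\le C\gamma$. So on $\mathcal F\cap\{V\le C\gamma\}$ we have
$$|V_s(x)-V_s(Ex)|\le C\sqrt\gamma\,\|x-Ex\|,\qquad\sum_ih(y_i/Ey_i)\ge c\|x-Ex\|^2 .$$
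By (2), $\tilde R(\hat\Sigma^{MA})-R_0\ge c/(n^2\gamma)=c\gamma/d^2$. This proves the first assertion. The second follows from Theorem 2, since $\mathcal I\ge c\min(d,n)\ge c\sqrt d$. ∎

## Appendix

In A.1–A.3, $n$ and $p$ are fixed. Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}\sim W_p(n,I)$, and let $\kappa$ be its condition number. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$, then each $l_i/\lambda_i$ lies between the extreme eigenvalues of $W$.

If $\Sigma\le\Sigma_*\le(1+\eta)\Sigma$, then every estimator satisfies
$$R(\hat\Sigma,\Sigma)\le(1+\eta)^{np/2}\{(1+2\eta)R(\hat\Sigma,\Sigma_*)+2p\eta\}.\tag{15}$$
Indeed, the ratio of the densities is at most $(1+\eta)^{np/2}$, and
$$L(A,\Sigma)-L(A,\Sigma_*)\le\eta\operatorname{tr}A\Sigma_*^{-1}\le2\eta\{L(A,\Sigma_*)+p\}.$$

### A.1 Proof of Lemma 1

We may take $\Xi$ diagonal. With $\mathbf g_i$ the columns of $G$, the loss is
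$$\sum_i\big(\delta_i\,l_i\mathbf g_i'\Sigma^{-1}\mathbf g_i-\log\delta_i\big)-\log|W|-p .$$
Write $\mathrm{diag}(l_i)=\mathrm{diag}(\alpha D_1,\beta D_2)$. Theorems 1 and 2 of Sheena and Takemura (2008) state that $G_{21}\to0$ in probability, and that
$$\big(G_{11}D_1G_{11}',\ G_{22}D_2G_{22}',\ (\alpha/\beta)^{1/2}\Xi_2^{-1/2}G_{21}D_1^{1/2}\big)$$
converges in law to $(W_1,W_2,Z)$, where $Z$ is an independent standard Gaussian matrix. Hence the loss converges in law to
$$\sum_sL(A_s,\Xi_s)+\sum_{i\le m}\delta_i(Z'Z)_{ii},$$
whose mean is $r(\delta,\Xi)$.

For the rules in the lemma, the loss is at most $C(1+\operatorname{tr}W+\log\kappa)+\big|\log|W|\big|$. For $\delta^0$ this uses $\delta_i^0\le1$ when $i\le m$, and $l_i\delta_i^0=t_2/n_2\le C\beta\operatorname{tr}W$ when $i>m$. The losses are therefore uniformly integrable. ∎

### A.2 Proof of Lemma 2

We adapt the Hunt–Stein argument (see Kiefer 1957). Let $\mathcal G$ be the solvable group of matrices
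$$a=\begin{pmatrix}a_1I_m&0\\Y&a_2I_{p-m}\end{pmatrix},\qquad a_1,a_2>0 .$$
Every $S>0$ is uniquely of the form $\tau U\tau'$, with $\tau\in\mathcal G$, $U=\mathrm{diag}(U_1,U_2)$ and $\operatorname{tr}U_s=k_s$. Write $\hat\Sigma(S)=\tau f(\tau,U)\tau'$. Then, with $S\sim W_p(n,\Xi)$ on the right,
$$R(\hat\Sigma,a\Xi a')=E_\Xi L(\tau f(a\tau,U)\tau',\Xi).$$

Let $D_\epsilon=\mathrm{diag}(I_m,\epsilon I_{p-m})$, and let $\Gamma$ be the orthogonal matrix $\exp\big\{\frac\epsilon{a_1}\big(\begin{smallmatrix}0&-Y'\\Y&0\end{smallmatrix}\big)\big\}$. Direct expansion gives
$$\mathrm{diag}(a_1I,\epsilon a_2I)^{-1}\Gamma'D_\epsilon a=I+O(\epsilon),$$
uniformly for $a$ in compact sets. Apply (15) with $\Sigma_*$ of the form (1). For every compact $F\subset\mathcal G$ we get
$$\limsup_{\epsilon\to0}\ \sup_{a\in F}R(\hat\Sigma,D_\epsilon aa'D_\epsilon)\le\tilde R(\hat\Sigma).\tag{16}$$

Let $\mathcal C_\ell$ be compact sets with nonempty interior that increase to $\mathcal G$, and let $\mu$ be right Haar measure. By amenability there are compact $F_\ell$ of positive measure with $\mu(F_\ell\mathcal C_\ell^{-1})\le(1+1/\ell)\mu(F_\ell)$ (Emerson and Greenleaf 1967). Choose $\epsilon_\ell$ so that the supremum in (16) over $F_\ell\mathcal C_\ell^{-1}$ is at most $\tilde R(\hat\Sigma)+1/\ell$.

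Let $f_\ell(U)$ be the average of $f(D_{\epsilon_\ell}a,U)$ over $a\in F_\ell$. If $\tau\in\mathcal C_\ell$, then $F_\ell\subset F_\ell\mathcal C_\ell^{-1}\tau$. Right invariance and Jensen's inequality therefore give
$$E_\Xi\big[1(\tau\in\mathcal C_\ell)L(\tau f_\ell(U)\tau',\Xi)\big]\le(1+1/\ell)\sup_{a\in F_\ell\mathcal C_\ell^{-1}}R(\hat\Sigma,D_{\epsilon_\ell}a\Xi a'D_{\epsilon_\ell}).$$

The case $\Xi=I$ shows that $f_\ell$ is bounded in $L^1$ of a finite measure equivalent to the law of $U$. By the theorem of Komlós (1967), a subsequence has almost everywhere convergent Cesàro means. Call the limit $\bar f$. By convexity and Fatou's lemma, the estimator $\tau\bar f(U)\tau'$ has risk at most $\tilde R(\hat\Sigma)$ at $I$, and at most $\sup_\Sigma R(\hat\Sigma,\Sigma)$ at every $\Xi$.

Averaging over $\mathcal O(m)\times\mathcal O(p-m)$ preserves both bounds. It makes $\bar f(U)$ diagonal in the eigenbasis of $U$, so that $\bar f$ defines a rule $\delta$.

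Finally, $W_1=S_{11}$ and $W_2=S_{22}-S_{21}S_{11}^{-1}S_{12}$ have the law of the limiting problem. Given them, $S_{21}S_{11}^{-1}\sim N(0,\Xi_2\otimes W_1^{-1})$. Integrating out this matrix shows that the risk of the averaged estimator at $\Xi$ is $r(\delta,\Xi)$. ∎

### A.3 Proof of Lemma 3

Put $\omega_\ell(l)=\min\{1,(\ell^{-1}\log(l_m/l_{m+1})-1)_+\}$. Let $\hat\Sigma_\ell$ be the estimator with multipliers $\delta^1+\omega_\ell(l)(\delta-\delta^1)$. Its loss is Lipschitz in $\omega_\ell$ with constant $C(1+\operatorname{tr}W)$. So Lemma 1 gives $\tilde R(\hat\Sigma_\ell)=r(\delta,I)$ for every $\ell$.

Suppose that no $\hat\Sigma_\ell$ is minimax, and choose $\Sigma_\ell$ with $R(\hat\Sigma_\ell,\Sigma_\ell)>R_M$. Let $\lambda$ be the vector of eigenvalues of $\Sigma_\ell$, and put $a_\ell=\min_{i\ne m}\lambda_{i+1}/\lambda_i$. Applying (9) to $S$ gives
$$R(\hat\Sigma^{SDS},\Sigma_\ell)\le R_M-ca_\ell .$$
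The estimators $\hat\Sigma_\ell$ and $\hat\Sigma^{SDS}$ coincide unless $\kappa a_\ell\ge c$. For $n\ge p+4$ we have $E(1+\operatorname{tr}W)\kappa^2<\infty$, so their risks differ by at most $Ca_\ell^2$. Hence $a_\ell$ is bounded away from zero.

Pass to a subsequence along which the two normalized blocks of eigenvalues converge to some $\Xi>0$ and $\omega_\ell(\lambda)\to\omega$. Since $|\omega_\ell(l)-\omega_\ell(\lambda)|\le\ell^{-1}\log\kappa$, replacing $\omega_\ell(l)$ by $\omega$ changes the risk by $o(1)$.

If $\omega=0$, the risk is at most $R_M-c+o(1)$. If $\omega>0$, then $\lambda_{m+1}/\lambda_m\to0$. By Lemma 1, (15) and convexity, the upper limit of the risk is then at most
$$(1-\omega)r(\delta^1,\Xi)+\omega r(\delta,\Xi)<R_M .$$
Both cases contradict the choice of $\Sigma_\ell$. ∎

### A.4 Proof of Lemma 6

(a) Work in one block, omit $s$, and write $\delta=\delta^0$. Direct differentiation gives
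$$\mathcal D\delta=-2\sum_ie_i\delta_i(1-x_i/k)-2\sum_{i<j}e_j\delta_i ,$$
which proves the first assertion. Since $e_i=1-q\delta_i$, we have
$$\sum_i(b_i-N)\delta_i=\sum_{i<j}(\delta_i-\delta_j)=\sum_{i<j}(e_j\delta_i-e_i\delta_j).$$
So the contribution of the block to $T(\delta^0)$ is
$$\sum_ih(1/z_i)+\sum_ih(b_i/N)-\sigma(k-q\sigma)+\sum_ie_i\delta_i(2x_i/k-1).$$
The last sum is at most $\sigma$ in absolute value, which proves the second assertion. The whole contribution is at least
$$\sum_i\Big\{h(1/z_i)-\frac{k+1}{Nz_i}\Big\}\ge k\log\Big(1-\frac{k+1}N\Big)\ge-C\gamma .$$

(b) We have
$$\mathcal D\delta^1=-4\sum_{i<j}\frac{x_j}{x_i-x_j}\,\frac{j-i}{b_ib_j}.$$
If $V\le Mp$, at least half of the $x_i$ in the larger block lie in a fixed compact subinterval of $(0,\infty)$. The pairs of these indices contribute at most $-cp^3/n^2$.

(c) Put $\Delta=\delta^0-\delta^1$, so that $\Delta_i=(1/z_i-1)/N_s+O(p/n^2)$. Then
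$$\zeta_i=\partial\log x_i=\Delta_i-k_s^{-1}\sum_{j\in s}x_j\Delta_j,\qquad \partial\log z_i=e_i\zeta_i .$$
Both $\|z-1\|$ and $\|1/z-1\|$ are at most $\sqrt H+H$. Also $x_j\le2z_j$ and $|x_j-1|\le2|z_j-1|$. Hence $\|\zeta\|\le C(\sqrt H+H+\sqrt\gamma)/n$. Now apply the Cauchy–Schwarz inequality to
$$\partial\Lambda=\sum_i(1-1/z_i)e_i\zeta_i,\qquad\partial H_s=\sum_{i\in s}(z_i-1/z_i)e_i\zeta_i,\qquad\partial V=\sum_i(x_i-1)\zeta_i .$$

(d) The density of $Y=\mathrm{diag}(U_1,U_2)-I$ on $\mathbb R^d$ is proportional to $e^{-F}$, where
$$F=-\tfrac12\sum_s(n_s-k_s-1)\log|U_s|\ge\tfrac12(n-p-1)V .$$
The function $F$ is convex and $F(0)=0$, so $F(Y/2)\le F(Y)/2$. Therefore $\int e^{-F/2}\le2^d\int e^{-F}$.

(e) By (b) and (d), $g\ge R_M-r(\delta^1,I)\ge cp\gamma/n\ge cB$. Theorem 1 gives $g+B=E\sum_ih(z_i)$. On $\mathcal F$ the sum is at least $cn^{-2}\sum_s\sum_{i\ne j}(W_s)_{ij}^2$, which exceeds $c\gamma$ with probability tending to one. Thus $g\ge c\gamma$, and (3) gives $g\asymp\gamma$.

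If $m=p-1$, the rule with $A_s=(t_s/n_s)I$ has $r(\delta,I)\le O(1/n)+m/(n-m-1)=O(1)$. Hence $0\le R_0=O(1)$, and the last assertion follows from (3). ∎

## References

Berger, J. O. (1982). Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.* 10, 81–92.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, Academic Press, 511–528.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* 13, 1581–1591.

Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46, 1742–1778.

Emerson, W. R. and Greenleaf, F. P. (1967). Covering properties and Følner conditions for locally compact groups. *Math. Z.* 102, 370–384.

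Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 573–601.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18, 217–229.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24, 3791–3832.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.* 25, 35–48.

Sheena, Y. and Takemura, A. (2008). Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. *J. Multivariate Anal.* 99, 751–775. arXiv:math/0609275.

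Stein, C. (1977). Lectures on the theory of estimation of many parameters. English translation in *J. Soviet Math.* 34 (1986), 1373–1403.

Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94, 271–299.

Tsukuma, H. and Kubokawa, T. (2015). Minimaxity in estimation of restricted and non-restricted scale parameter matrices. *Ann. Inst. Statist. Math.* 67, 261–285.

Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
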